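\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\PT}{\textup{\textsc{PTime}}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\coBH}{\mathrm{coBH}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\PQ}[1]{\mathrm{P}^{\mathrm{NP}[#1]}_{\parallel}}
\newcommand{\Odd}{\mathrm{Odd}}
\newcommand{\Even}{\mathrm{Even}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\Low}{\mathit{Low}}
\newcommand{\High}{\mathit{High}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\naf}{\mathsf{not}\,}

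\title{Rule Repairs for Guarded Existential Rules with Choice:\\
Rewritability, the Boolean Hierarchy and Promise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rule repair semantics answers a query over an inconsistent knowledge base by consulting every preferred consistent subset of the rules. For guarded existential rules under stable model semantics, its data complexity is known to lie in the Boolean hierarchy. We ask where an individual query lies. We consider constant-free Boolean conjunctive queries and guarded rules that use negation only for binary choices, over a given data schema. In this setting we show that first-order rewritability under rule repairs is decidable. For monadic rule sets, which cover the description logic $\mathcal{ALCHI}$, every query is in \PT, NP-hard or coNP-hard. Our main result concerns the exact level. If finite promise constraint satisfaction problems have a \PT/NP-hard dichotomy, then every monadic query is in \PT\ or complete for $\BH(k)$, $\coBH(k)$ or $\PQ{k}$, for some $k$. The hypothesis is also necessary, in the following sense. When read with non-uniform algorithms and randomised reductions, the classification and the promise dichotomy are equivalent, provided that unsatisfiability needs superpolynomial nondeterministic circuits at all large lengths.
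\end{abstract}

\section{Introduction}

Most approaches to querying an inconsistent knowledge base restore consistency by deleting facts (Arenas, Bertossi, and Chomicki 1999; Lembo et al.\ 2010). Wan et al.\ (2016) proposed to delete rules instead, which suits ontologies that were learned or carelessly written. They studied the resulting \emph{rule repair semantics} for R-acyclic and for guarded existential rules under stable models. With stratified negation they found the data complexity to be \PT-complete. With full negation they placed it in the Boolean hierarchy $\BH$. They left the identification of first-order rewritable classes to future work.

A bound for a whole language says little about the ontology that a user actually has. Under the classical semantics, much is known about individual queries. Bienvenu et al.\ (2014) tied their complexity in expressive description logics to constraint satisfaction problems (CSPs), so that the theorem of Bulatov (2017) and Zhuk (2020) leaves two cases, \PT\ and coNP-complete. Barcel\'o et al.\ (2018), Feier, Kuusisto, and Lutz (2019), and Barsukov, Pinsker, and Rydval (2025) gave decision procedures for first-order rewritability. All these results concern queries that are preserved under homomorphisms. Under rule repairs, an answer can appear and disappear many times as facts are added. The next example shows that even the classical complexity of consistency and entailment is a poor guide.

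\begin{example}\label{ex:rota}
A database lists teams of three workers. The rule set $\Sigma$ assigns each worker to a shift and asks every team to cover both shifts:
\begin{align}
Team(x,y,z)&\rightarrow Team(y,z,x),\\
Team(x,y,z),\naf Night(x)&\rightarrow Day(x),\\
Team(x,y,z),\naf Day(x)&\rightarrow Night(x),\\
Team(x,y,z),Day(x),Day(y),Day(z)&\rightarrow\bot,\\
Team(x,y,z),Night(x),Night(y),Night(z)&\rightarrow\bot.\label{r:night}
\end{align}
Let $Q$ be $\exists xyz\,(Team(x,y,z)\wedge Night(x)\wedge Night(y)\wedge Day(z))$, and take the inclusion-maximal repairs. If the database is consistent with $\Sigma$, then $Q$ holds unless some assignment gives every team exactly one night worker. If it is inconsistent, deleting (\ref{r:night}) gives a repair, and the all-night assignment falsifies $Q$. So $Q$ holds exactly when the database is not-all-equal satisfiable but not 1-in-3 satisfiable.

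This is a difference of two NP-complete CSPs. So is having chromatic number four, which is $\DP$-complete (Rothe 2003). Yet $Q$ turns out to be complete for polynomial time with \emph{one} NP query. The reason is a tractable promise problem: 1-in-3 satisfiable instances can be told apart from those that are not even not-all-equal satisfiable (Brakensiek and Guruswami 2021).
\end{example}

We show that this is the general picture. We work with constant-free guarded rules over a given data schema, and single out two classes. In a \emph{choice query}, negation occurs only in pairs of rules such as (2) and (3). A choice query is \emph{monadic} if every rule has at most one frontier variable or is an inclusion such as (1). The preference on rule sets is arbitrary.

Our contributions are the following (see also Table~\ref{tab}).
\begin{itemize}
\item First-order rewritability under rule repairs is decidable for choice queries (Theorem~\ref{thm:fo}). For this class, which contains all negation-free guarded rules with constraints, this answers the question of Wan et al.
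\item Every monadic query is in \PT, NP-hard or coNP-hard (Theorem~\ref{thm:dich}).
\item If every finite promise CSP is in \PT\ or NP-hard, then every monadic query is in \PT\ or complete for one of the classes $\BH(k)$, $\coBH(k)$ and $\PQ{k}$. The class is determined by certain chains in a finite lattice (Theorems~\ref{thm:level} and~\ref{thm:class}).
\item In their non-uniform, randomised forms, this classification and the promise dichotomy are \emph{equivalent}, under the almost-everywhere version of $\coNP\not\subseteq\NP/\mathrm{poly}$ (Theorem~\ref{thm:equiv}).
\end{itemize}
The promise dichotomy is a central open question in constraint satisfaction (Barto et al.\ 2021), and we do not settle it. Our results give it the role for rule repairs that the Feder--Vardi conjecture had for classical query answering. They also restate it as a question about ordinary decision problems, with no promise.

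\section{Preliminaries}

\paragraph{Databases.}
Schemas are finite, and relation symbols have positive arity. A \emph{database} is a finite set of facts, which we also view as a structure on the constants occurring in it. We write $D+D'$ for disjoint union, and $X\to Y$ if there is a homomorphism from $X$ to $Y$.

\paragraph{Guarded Normal Rules.}
A \emph{normal rule} has the form $\varphi(\mathbf x,\mathbf y)\rightarrow\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$, where $\varphi$ is a conjunction of atoms and negated atoms and $\psi$ is a conjunction of atoms. Its \emph{frontier} $\mathbf x$ consists of the variables common to both sides. A \emph{constraint} has head $\bot$. A rule is \emph{guarded} if some positive body atom contains all body variables. Throughout, rules and queries contain no constants, and rules other than constraints have a nonempty frontier.

For a rule set $S$, replace every existential variable by a Skolem term over the frontier of its rule. A set $M$ of ground atoms is a \emph{stable model} of $D\cup S$ if it violates no constraint and is the least model of $D$ and the \emph{reduct}. The reduct consists of the positive parts of those ground rules none of whose negated atoms is in $M$.

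\paragraph{Queries and Rule Repairs.}
A \emph{covered} normal Boolean conjunctive query (NBCQ) is an existentially closed conjunction of literals in which the variables of each negated atom occur together in a positive atom. It is a \emph{CQ} if it has no negation. We write $D\cup S\models_s Q$ if $Q$ holds in all stable models of $D\cup S$.

The following notions are due to Wan et al.\ (2016). An \emph{ontology} $O=(\Sigma,\preceq)$ is a finite rule set with a preorder on its subsets, for example inclusion $\subseteq$ or comparison of cardinalities $\le$. A set $S\subseteq\Sigma$ is a \emph{repair} for $D$ if $D\cup S$ has a stable model and $D\cup S'$ has none whenever $S\prec S'$. We write $\langle D,O\rangle\models Q$ if $D\cup S\models_s Q$ for every repair $S$.

\paragraph{Constraint Satisfaction.}
For a finite structure $A$, let $\CSP(A)=\{X:X\to A\}$. This problem is in \PT\ if $A$ has a Siggers polymorphism, which is a decidable condition, and is NP-complete otherwise (Bulatov 2017; Zhuk 2020). For finite $A\to B$, the promise problem $\PCSP(A,B)$ has the yes-instances $X\to A$ and the no-instances $X\not\to B$. The \emph{promise dichotomy} is the statement that each such problem is in \PT\ or NP-hard. We use the direct product $\times$ and the exponential structure $B^C$, which is finite and satisfies $X\to B^C$ iff $X\times C\to B$.

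\paragraph{Complexity Classes.}
The \emph{level} of a tuple $(\varphi_1,\dots,\varphi_k)$ of propositional formulas is the largest $i$ such that $\varphi_i$ is unsatisfiable, or $0$ if there is none. Let $\Odd_k$ be the set of $k$-tuples for which $k$ minus the level is odd, and let $\Even_k$ be its complement. These problems are complete for the $k$th class $\BH(k)$ of the Boolean hierarchy and for $\coBH(k)$, respectively (Cai et al.\ 1988). Thus $\Odd_1$ is SAT, and $\Odd_2$, which asks whether $\varphi_1$ is unsatisfiable and $\varphi_2$ satisfiable, is complete for $\DP=\BH(2)$. The problem
\[\Sel_k=(\{0\}\times\Odd_k)\cup(\{1\}\times\Even_k)\]
is complete for $\PQ{k}$, polynomial time with $k$ parallel NP queries, and
\[\BH(k)\cup\coBH(k)\subseteq\PQ{k}\subseteq\BH(k+1)\cap\coBH(k+1)\]
(K\"obler, Sch\"oning, and Wagner 1987; Beigel 1991). Reductions are polynomial-time many-one unless stated otherwise.

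\section{Profiles under Rule Repair Semantics}

In this section we attach a finite lattice to each query and use it to decide first-order rewritability. We begin with the classes of queries.

\begin{definition}
A \emph{guarded query} is a triple $\mathbf Q=(\mathcal R,O,Q)$, where $\mathcal R$ is a data schema, $O=(\Sigma,\preceq)$ has only guarded rules, and $Q$ is a covered NBCQ. Its \emph{language} $L(\mathbf Q)$ is the class of $\mathcal R$-databases $D$ with $\langle D,O\rangle\models Q$. It is \emph{FO-rewritable} if a first-order sentence defines $L(\mathbf Q)$.
\end{definition}

\begin{definition}
A \emph{choice pair} consists of two rules
\[\beta,\naf C'(\mathbf x)\rightarrow C(\mathbf x)\qquad\text{and}\qquad\beta,\naf C(\mathbf x)\rightarrow C'(\mathbf x),\]
where $\beta$ is negation-free and the distinct symbols $C,C'$ occur neither in $\mathcal R$ nor in any other rule head. A guarded query is a \emph{choice query} if $Q$ is a CQ and every rule with negation belongs to a choice pair in $\Sigma$. A choice query is \emph{monadic} if every rule has at most one frontier variable or is an \emph{inclusion}, that is, has a single body atom and no existential variable.
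\end{definition}

A repair may keep one rule of a choice pair and drop the other. Choice pairs express disjunction, and the usual normal forms of $\mathcal{ALCHI}$ axioms translate into monadic rules. Arities are unrestricted.

\begin{definition}
A class $T$ of databases is \emph{additive} if it contains the empty database and $D+D'\in T$ holds exactly when $D,D'\in T$. Given additive classes $T_1,\dots,T_m\in\NP$, the \emph{profile} of $D$ is $\pi(D)=\{i:D\notin T_i\}$. The classes form a \emph{test system} for a language $L$ if there is a $\{0,1\}$-valued function $f$ such that $D\in L$ iff $f(\pi(D))=1$.
\end{definition}

Let $\Lambda$ be the set of profiles of databases. It contains $\emptyset$ and is closed under union, since
\[\pi(D+D')=\pi(D)\cup\pi(D').\]
For $s\in\Lambda$, fix a database $D_s$ with profile $s$, and put
\[I_s=\{D:\pi(D)\subseteq s\}=\bigcap_{i\notin s}T_i.\]
Each $I_s$ is in NP.

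Given a guarded query, split $Q$ into its connected components $Q_1,\dots,Q_p$. For $S\subseteq\Sigma$, let $T_{S,0}$ contain the databases $D$ such that $D\cup S$ has a stable model. For $j\ge1$, let $T_{S,j}$ contain those for which it has a stable model falsifying $Q_j$. We call these classes the \emph{classical tests} of the query.

\begin{proposition}\label{prop:tests}
The classical tests of a guarded query form a test system for its language.
\end{proposition}
\begin{proof}
The tests $T_{S,0}$ determine the repairs, and $D\cup S\models_s Q$ iff $D\notin T_{S,j}$ for all $j\ge1$. So the profile determines the answer. The tests are in NP because entailment of covered NBCQs under guarded normal rules is in coNP in data complexity (Gottlob et al.\ 2014).

For additivity, consider $D+D'$. Call a ground atom \emph{left} if all constants in its terms come from $D$, and \emph{right} if they all come from $D'$. No atom is both, as relation and Skolem symbols have positive arity. If the guard of a ground rule is left, so are all its atoms, and likewise on the right. Hence the least model of any reduct consists of left and right atoms. Its left part is derived from $D$ by left rules, whose presence in the reduct depends only on left atoms, and the same holds on the right. So the stable models of $(D+D')\cup S$ are exactly the unions of a stable model of $D\cup S$ and one of $D'\cup S$. The connected, covered query $Q_j$ holds in such a union iff it holds in one of the two parts.
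\end{proof}

Not every test affects the answer, so we pass to a quotient. For $s,t\in\Lambda$, write $s\equiv t$ if $f(s\cup u)=f(t\cup u)$ for all $u\in\Lambda$. This is a congruence for union. If $s\equiv t$ then $s\cup t\equiv t$, so the class of $s$ has a largest element $\bar s$. We call $s$ \emph{closed} if $s=\bar s$. If $t$ is closed and $s\subseteq t$, then $\bar s\cup t\equiv s\cup t=t$ and hence $\bar s\subseteq t$. Thus $\bar s$ is the least closed profile containing $s$.

\begin{theorem}\label{thm:transfer}
A guarded query is FO-rewritable (in \PT, respectively) iff $I_s$ is first-order definable (in \PT, respectively) for every closed profile $s$.
\end{theorem}
\begin{proof}
Let $L$ be its language. The set of closed $s$ with $D\in I_s$ determines $\overline{\pi(D)}$, and $f(\overline{\pi(D)})=f(\pi(D))$. So $L$ is a Boolean combination of these classes $I_s$.

Conversely, let $s$ be closed. Then $D\in I_s$ iff $\pi(D)\cup s\equiv s$, that is, iff
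\[D+D_s+D_u\in L\iff f(s\cup u)=1\qquad\text{for every }u\in\Lambda.\]
So $I_s$ is a Boolean combination of classes $\{D:D+E\in L\}$ with $E$ fixed. These are in \PT\ if $L$ is. They are first-order definable if $L$ is, because equivalence up to a given quantifier rank is preserved by disjoint union.
\end{proof}

For choice queries, the tests have a first-order description. Given $S\subseteq\Sigma$, let the theory $\Gamma_{S,0}$ consist of the negation-free rules and constraints of $S$, the sentence $\beta\rightarrow C(\mathbf x)\vee C'(\mathbf x)$ for each choice pair contained in $S$, and the sentence $\beta\rightarrow C(\mathbf x)$ for each choice rule in $S$ with head $C$ whose partner is missing. For $j\ge1$, let $\Gamma_{S,j}=\Gamma_{S,0}\cup\{\neg Q_j\}$.

\begin{lemma}\label{lem:choice}
For a choice query, $D\in T_{S,j}$ iff $D$ has a homomorphism to a model of $\Gamma_{S,j}$.
\end{lemma}
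\begin{proof}
A stable model contains $D$ and satisfies $\Gamma_{S,0}$, since the head symbol of a missing partner is never derived. This gives one direction.

Now let $v$ map $D$ to a model $N$. Extend $v$ to all ground terms by interpreting the Skolem functions by witnesses in $N$, wherever witnesses exist. For each choice pair in $S$ and each ground tuple $\mathbf t$, select $C(\mathbf t)$ if $N\models C(v(\mathbf t))$, and select $C'(\mathbf t)$ otherwise. Delete the ground instances of these pairs whose head is not selected, and erase all negated atoms. Let $M$ be the least model of $D$ and the remaining rules. By induction on derivations, $v$ is a homomorphism from $M$ to $N$. So $M$ violates no constraint and, if $j\ge1$, falsifies $Q_j$.

No unselected atom and no head atom of a missing partner is in $M$. Hence all rules used to define $M$ are in its reduct. If the positive body of a deleted rule holds in $M$, then the selected atom is in $M$, and that rule is not in the reduct. So $M$ is the least model of its reduct.
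\end{proof}

\begin{theorem}\label{thm:fo}
It is decidable whether a choice query is FO-rewritable. If it is, then it has a rewriting that is a Boolean combination of CQs.
\end{theorem}
\begin{proof}
We use two results on the logic GMSNP (guarded monotone strict NP). First, given a finite theory in guarded negation logic and a CQ, one can compute a GMSNP sentence defining the databases that have a model of the theory falsifying the CQ (Bienvenu et al.\ 2014). Second, containment and first-order definability are decidable for GMSNP sentences on finite structures (Barsukov, Pinsker, and Rydval 2025, Theorem 1.2).

The theories $\Gamma_{S,0}$ are in guarded negation logic, and GMSNP is closed under conjunction. By Lemma~\ref{lem:choice}, we can therefore compute a GMSNP sentence for every intersection of classical tests. (For $T_{S,0}$, use a CQ over a fresh symbol.) A set $s$ of indices lies in $\Lambda$ iff
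\[\bigcap_{i\notin s}T_i\not\subseteq T_j\qquad\text{for every }j\in s.\]
Indeed, a database with profile $s$ witnesses all these non-containments, and conversely the disjoint union of witnesses has profile $s$. So $\Lambda$ is computable. The function $f$ is read off from $\preceq$, and this gives the closed profiles. By Theorem~\ref{thm:transfer}, it remains to test $I_s$ for first-order definability for each closed $s$.

The complement of $I_s$ is preserved under homomorphisms. If it is first-order definable, it is therefore a union of CQs (Rossman 2008). The second claim follows from the proof of Theorem~\ref{thm:transfer}.
\end{proof}

\begin{example}
Rewritability under rule repairs is independent of classical rewritability. Take the data schema $\{A,E,F\}$, the preference $\subseteq$, and the rules
\[A(x)\rightarrow B(x),\qquad E(x,y),B(x)\rightarrow B(y),\qquad B(x),F(x)\rightarrow\bot.\]
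Classically, $\exists x\,B(x)$ rewrites to $\exists x\,A(x)$. Under repairs it also requires that no $F$-element is reachable from an $A$-element. On the other hand, $\exists x\,(B(x)\wedge F(x))$ expresses reachability classically and is always false under repairs.
\end{example}

\section{Complexity Results}

We first replace the tests of a monadic query by finite CSPs. The construction follows Feder and Vardi (1998) and Bienvenu et al.\ (2014). We need one pair of reductions that works for all tests at once, so we give the proof. It uses the following theorem of Kun (2013). For a fixed schema and fixed $g$ and $c$, one can compute from a structure $X$, in polynomial time, a structure of girth greater than $g$ that maps to exactly the same structures of size at most $c$ as $X$ does.

\begin{proposition}\label{prop:csp}
Let $T_1,\dots,T_m$ be the classical tests of a monadic query. One can compute finite structures $A_1,\dots,A_m$ over a common schema for which there are polynomial-time maps $D\mapsto D^*$ and $X\mapsto X^\circ$ such that, for all $i$,
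\[D\in T_i\iff D^*\to A_i\qquad\text{and}\qquad X\to A_i\iff X^\circ\in T_i.\]
\end{proposition}
\begin{proof}
Let $\Gamma_i$ be the theory that Lemma~\ref{lem:choice} gives for $T_i$. It consists of inclusions and of sentences $\forall x\,(q(x)\rightarrow\eta(x))$, where $q$ is a connected conjunctive formula with one free variable and $\eta$ is positive existential or $\bot$. Let $r\ge1$ bound the number of atoms in these $q$, over all $i$.

The \emph{type} $\tp_M(a)$ of an element $a$ of a structure $M$ is the set of all connected conjunctive formulas $q(x)$ with at most $r$ atoms that hold at $a$. There are finitely many types.

\smallskip\noindent\emph{Claim 1.} Suppose that $M$ and $M'$ are disjoint, or share a single element $a$ with $\tp_M(a)=\tp_{M'}(a)$. Then every element keeps its type in $M\cup M'$. If both are models of $\Gamma_i$, so is $M\cup M'$.

\smallskip
Let $h$ match a connected $q(x)$ with at most $r$ atoms in $M\cup M'$, say with $h(x)\in M$. Let $q'$ consist of the atoms whose images are not facts of $M$, with all variables that are sent to $a$ identified. Every path in $q$ from such an atom to $x$ first enters $M$ at $a$. So $q'$, if nonempty, is connected and belongs to $\tp_{M'}(a)=\tp_M(a)$. Use its match at $a$ in $M$ to redefine $h$ on the variables sent outside $M$. This matches $q$ in $M$. The last assertion follows because each $\eta$ is preserved under extensions, and inclusions are preserved under unions. This proves the claim.

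\smallskip
Fix $i$. Let $\tau$ assign types to the elements of a database $E$. Call $(E,\tau)$ \emph{realised} if there is a homomorphism $e$ from $E$ to a model $M$ of $\Gamma_i$ with $\tp_M(e(a))=\tau(a)$ for all $a$.

\smallskip\noindent\emph{Claim 2.} Let $\tau$ assign types to the elements of $D$. If every subset of at most $r$ facts of $D$ is realised with $\tau$, then $D\in T_i$.

\smallskip
For each element $a$ of $D$, take a model $M_a$ of $\Gamma_i$ that contains $a$ with type $\tau(a)$. Choose these models pairwise disjoint. Let $\cl(D)$ be the closure of $D$ under the inclusions of $\Gamma_i$, and put $N=\cl(D)\cup\bigcup_aM_a$. Then $N$ satisfies the inclusions. To see that it is a model of $\Gamma_i$, it suffices to show that each $b\in M_a$ has the same type in $N$ as in $M_a$.

Consider a match at $b$ in $N$ of a connected $q(x)$ with at most $r$ atoms. If it uses no fact of $\cl(D)$, it lies in $M_a$. Otherwise, since each fact of $\cl(D)$ follows from a single fact of $D$, the match lies in
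\[N_E=\cl(E)\cup\bigcup\{M_c:c\text{ occurs in }E\}\]
for some $E\subseteq D$ with at most $r$ facts. Let $e\colon E\to M$ realise $(E,\tau)$. For each $c$ in $E$ in turn, glue a fresh copy of $M_c$ to $M$ by identifying $c$ with $e(c)$. By Claim~1, no type changes. The map $e$ and the copy maps together send $N_E$ homomorphically to the resulting structure. So $q$ holds at the copy of $b$, whose type is $\tp_{M_a}(b)$. This proves the claim.

\smallskip
The new schema has a $j$-ary symbol $R_E$ for each nonempty $\mathcal R$-database $E$ with at most $r$ facts and with elements $1,\dots,j$. The elements of $A_i$ are the types that occur in models of $\Gamma_i$. The relation $R_E$ of $A_i$ contains $(\tau(1),\dots,\tau(j))$ iff $(E,\tau)$ is realised. Both conditions are satisfiability questions in guarded negation logic, which are decidable (B\'ar\'any, ten Cate, and Segoufin 2015). So $A_i$ is computable.

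Let $D^*$ contain $R_E(a_1,\dots,a_j)$ whenever $l\mapsto a_l$ is a homomorphism from $E$ to $D$. For a structure $X$ over the new schema, let $X_*$ be obtained by replacing each fact $R_E(a_1,\dots,a_j)$ by the image of $E$ under $l\mapsto a_l$. If $e$ maps $X_*$ to a model $M$ of $\Gamma_i$, then $a\mapsto\tp_M(e(a))$ gives a homomorphism from $X$ to $A_i$. Thus
\begin{equation}\label{eq:down}
X_*\in T_i\quad\text{implies}\quad X\to A_i.
\end{equation}
Since $(D^*)_*=D$, we see that $D\in T_i$ implies $D^*\to A_i$. The converse is Claim~2.

Finally, suppose that $X$ has girth greater than $r$ and that $\tau\colon X\to A_i$. Any $r$ facts of $X_*$ come from a set $Y$ of at most $r$ facts of $X$. This set is a forest: no fact repeats an element, and the facts can be ordered so that each shares at most one element with the earlier ones. Each fact of $Y$ has a realising model. Gluing these in order, by Claim~1, shows that $(Y_*,\tau)$ is realised. By Claim~2, the converse of (\ref{eq:down}) holds for such $X$. For an arbitrary $X$, let $X'$ be given by Kun's theorem with $g=r$ and $c=\max_i|A_i|$, and put $X^\circ=(X')_*$.
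\end{proof}

Put $A_s=\prod_{i\notin s}A_i$, where the empty product is a single point in all relations. By Proposition~\ref{prop:csp}, $I_s$ is polynomial-time equivalent to $\CSP(A_s)$.

\begin{theorem}\label{thm:dich}
The language of a monadic query is in \PT, NP-hard or coNP-hard. It is decidable whether it is in \PT.
\end{theorem}
\begin{proof}
Suppose that the language $L$ is not in \PT. By Theorem~\ref{thm:transfer}, there is a closed $s$ with $I_s\notin\PT$. Take a maximal one. By the CSP dichotomy, $I_s$ is NP-complete.

Let $\mathcal U$ be the set of closed profiles strictly above $s$, and let $W=\bigcap_{t\in\mathcal U}I_t$. Then $W\in\PT$ and $I_s\subseteq W$, so there is some $D_0\in W\setminus I_s$. For every $D\in W\setminus I_s$, the profile $\overline{s\cup\pi(D)}$ belongs to $\mathcal U$ and is contained in all members of $\mathcal U$. It is therefore one and the same profile $t$ for all these $D$. As $s\not\equiv t$, some $u\in\Lambda$ has $f(s\cup u)\ne f(t\cup u)$.

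Map $D$ to $D+D_s+D_u$ if $D\in W$, and to $D_0+D_s+D_u$ otherwise. The answer on the image is $f(s\cup u)$ if $D\in I_s$, and $f(t\cup u)$ if not. So $I_s$ reduces to $L$ or to its complement.

If $\PT\ne\NP$, then $L\in\PT$ iff $A_s$ has a Siggers polymorphism for every closed $s$. The closed profiles are computable as in Theorem~\ref{thm:fo}. If $\PT=\NP$, then $L$ is always in \PT.
\end{proof}

We now turn to the exact level. It depends on how hard it is to tell two profiles apart when all other profiles are excluded.

\begin{definition}
For profiles $s\subsetneq t$, the promise problem $\Gap(s,t)$ has the yes-instances $\pi(D)=s$ and the no-instances $\pi(D)=t$. A chain $s_0\subsetneq\dots\subsetneq s_k$ in $\Lambda$ has \emph{length} $k$ and \emph{sign} $f(s_k)$. It is \emph{alternating} if $f(s_{j-1})\ne f(s_j)$ for $1\le j\le k$. It is \emph{hard} if it is alternating and $\Gap(s_0,s_j)$ is NP-hard for $1\le j\le k$.
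\end{definition}

The next theorem applies to any test system, and so to guarded queries with full negation.

\begin{theorem}\label{thm:level}
Let $L$ have a test system in which every problem $\Gap(s,t)$ is in \PT\ or NP-hard. Let $k$ be the largest length of a hard chain. If $k=0$, then $L\in\PT$. Otherwise $L$ is complete for
\begin{itemize}
\item $\BH(k)$, if all hard chains of length $k$ have sign $0$;
\item $\coBH(k)$, if they all have sign $1$;
\item $\PQ{k}$, if both signs occur.
\end{itemize}
\end{theorem}
\begin{proof}
We start with hardness. Take a hard chain $s_0,\dots,s_k$, and let $g_j$ reduce SAT to $\Gap(s_0,s_j)$. If $(\varphi_1,\dots,\varphi_k)$ has level $l$, then $g_1(\varphi_1)+\dots+g_k(\varphi_k)$ has profile $s_l$. Moreover $f(s_l)=f(s_k)+k-l$ modulo $2$. So a chain of sign $0$ reduces $\Odd_k$ to $L$, and one of sign $1$ reduces $\Even_k$ to $L$. Chains of both signs together reduce $\Sel_k$ to $L$.

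For membership, write $s\Rightarrow t$ if some polynomial-time map sends satisfiable formulas to databases of profile $s$ and unsatisfiable ones to databases of profile $t$. Constant maps show $s\Rightarrow s$. Taking disjoint unions of outputs shows that
\begin{equation}\label{eq:add}
s\Rightarrow t\ \text{ and }\ s\Rightarrow t'\quad\text{imply}\quad s\Rightarrow t\cup t'.
\end{equation}

Given $D$, we first narrow down its profile in polynomial time. Start with all of $\Lambda$ as candidates. Consider each ordered pair $(s,t)\in\Lambda^2$ with $s\not\Rightarrow s\cup t$. By hypothesis, $\Gap(s,s\cup t)$ has a polynomial-time algorithm, which we clock so that it halts on all inputs. Run it on $D+D_s$. Discard $t$ if it answers yes, and discard $s$ otherwise. It answers yes when $\pi(D)=s$, and no when $\pi(D)=t$. So $\pi(D)$ is never discarded.

Let $C_0$ be the set of remaining candidates. Any $s,t\in C_0$ satisfy $s\Rightarrow s\cup t$. Put $u=\bigcup C_0$ and $C=C_0\cup\{u\}$. By (\ref{eq:add}), we have $s\Rightarrow u$ for all $s\in C_0$. Hence $s\Rightarrow t$ for all $s\subseteq t$ in $C$, and \emph{every alternating chain in $C$ is hard}.

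For $s\in C$, let $d(s)$ be the largest length of an alternating chain in $C$ that starts at a superset of $s$ and ends at $u$. Then $d(s)\le k$, and $s\subseteq t$ implies $d(s)\ge d(t)$. The first member of a longest such chain has the same $f$-value as $s$, since otherwise $s$ would extend the chain. Thus
\[f(s)=f(u)+d(s)\pmod 2.\]
Now $d(\pi(D))\ge j$ iff $D\in I_t$ for some $t\in C$ with $d(t)\ge j$. This is an NP condition, so we can compute a formula $\theta_j$ that is satisfiable iff it holds. The tuple $(\theta_k,\dots,\theta_1)$ has level $k-d(\pi(D))$. Together with the bit $f(u)$, it gives a reduction from $L$ to $\Sel_k$. If $k=0$, the bit $f(u)$ is already the answer.

Suppose finally that all hard chains of length $k$ have the same sign $c$. Let $d'=d$ if $f(u)=c$, and $d'=d+1$ otherwise. In the second case no hard chain of length $k$ ends at $u$. So $d'\le k$ in both cases, and $f(s)=c+d'(s)$ modulo $2$. The same construction with $d'$ in place of $d$ reduces $L$ to $\Odd_k$ if $c=0$, and to $\Even_k$ if $c=1$.
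\end{proof}

\begin{example}[Example~\ref{ex:rota} continued]
Let $T_1$ be 1-in-3 satisfiability and $T_2$ not-all-equal satisfiability. Both are NP-complete (Schaefer 1978). The profiles are $\emptyset$, $\{1\}$ and $\{1,2\}$, with $f$-values $0,1,0$.

The problem $\Gap(\{1\},\{1,2\})$ is NP-hard, by adding $D_{\{1\}}$ to an instance of $T_2$. For $\Gap(\emptyset,\{1\})$, take an instance of $T_1$. Replace each occurrence of a worker $x$ by a fresh $x'$, and add $Team(x,a,b)$ and $Team(x',a,b)$ with fresh $a,b$. This does not affect membership in $T_1$, and the result is always in $T_2$. So this gap is NP-hard too. The remaining problem $\Gap(\emptyset,\{1,2\})$ is in \PT\ (Brakensiek and Guruswami 2021).

Unless $\PT=\NP$, we thus have $k=1$ with both signs, and the query is $\PQ{1}$-complete. (If $\PT=\NP$, it is so trivially.)
\end{example}

\begin{theorem}\label{thm:class}
If the promise dichotomy holds, then the language of every monadic query is in \PT\ or is complete for $\BH(k)$, $\coBH(k)$ or $\PQ{k}$, for some $k\ge1$.
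\end{theorem}
\begin{proof}
We check the hypothesis of Theorem~\ref{thm:level}. The two maps of Proposition~\ref{prop:csp} preserve profiles, so we may take the tests to be $\CSP(A_1),\dots,\CSP(A_m)$. Then $\pi(X)\subseteq s$ iff $X\to A_s$.

Fix profiles $s\subsetneq t$. For $i\in t\setminus s$, put $B_i=A_i^{A_t}$. As $A_s\times A_t\to A_s\to A_i$, we have $A_s\to B_i$. So $\PCSP(A_s,B_i)$ is defined.

Suppose that one of these problems is in \PT. If $\pi(X)=s$, then $X\to A_s$. If $\pi(X)=t$, then $X\to X\times A_t$ and $X\not\to A_i$. Hence $X\times A_t\not\to A_i$, that is, $X\not\to B_i$. So the same algorithm solves $\Gap(s,t)$.

Otherwise there is a reduction $g_i$ from SAT to $\PCSP(A_s,B_i)$ for every $i\in t\setminus s$. Map $\varphi$ to
\[D_s+\sum_{i\in t\setminus s}g_i(\varphi)\times A_t.\]
The profile of this structure contains $s$ and is contained in $t$. If $\varphi$ is satisfiable, every summand maps to $A_s$, and the profile is $s$. If not, the $i$th summand does not map to $A_i$, and the profile is $t$. So $\Gap(s,t)$ is NP-hard.
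\end{proof}

\section{From Promise Constraints to Query Answering}

We now prove the converse of Theorem~\ref{thm:class}, in a non-uniform form. The first step is to express Boolean combinations of CSPs. Some care is needed, since a repair may delete any rule of the encoding.

\begin{proposition}\label{prop:encode}
For every Boolean combination $K$ of finite CSPs over a schema $\mathcal R$, there is a monadic query without existential variables in its rules whose language agrees with $K$ on nonempty databases. The preference can be either $\subseteq$ or $\le$.
\end{proposition}
\begin{proof}
Write $K$ as a conjunction of clauses $1,\dots,p$, each a disjunction of literals of the form $D\to B$ or $D\not\to B$. Take fresh unary symbols $G_1,\dots,G_p$, and let $Q=\bigwedge_c\exists x_c\,G_c(x_c)$. Each occurrence of a literal gets a module of rules, whose symbols are private except for those of $\mathcal R$ and the $G_c$.

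For a literal about $B$, fix $d\ge1$ and a surjection $\kappa\colon\{0,1\}^d\to B$. For $w\in\{0,1\}^d$, let $C^w(x)$ abbreviate $C_1^{w(1)}(x),\dots,C_d^{w(d)}(x)$. The module contains, for all $R\in\mathcal R$,
\begin{align*}
R(x_1,\dots,x_n)&\rightarrow U(x_l)&&(1\le l\le n),\\
U(x),\naf C_l^{1-b}(x)&\rightarrow C_l^b(x)&&(1\le l\le d,\ b\in\{0,1\}),\\
R(x_1,\dots,x_n),C^{w_1}(x_1),\dots,C^{w_n}(x_n)&\rightarrow Bad(x_1)&&((\kappa(w_1),\dots,\kappa(w_n))\notin R^B).
\end{align*}
The stable models of these rules correspond to the maps from the elements of $D$ to $\{0,1\}^d$. One of them has no $Bad$-fact iff $D\to B$. If the literal is $D\not\to B$ and lies in clause $c$, add $Bad(x)\rightarrow G_c(x)$. If it is $D\to B$, add instead
\[U(x)\rightarrow On(x),\qquad On(x),Bad(x)\rightarrow\bot,\qquad On(x)\rightarrow G_c(x).\]

Let $D$ be nonempty. If the literal is true, then its module is consistent with $D$ and is its own only repair, and all its stable models have a $G_c$-fact. If the literal is false, then some repair of the module has a stable model without a $G_c$-fact. For the literal $D\not\to B$, this repair is the whole module. For the literal $D\to B$, the module is inconsistent, and deleting the single rule $U(x)\rightarrow On(x)$ gives such a repair under both preferences.

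Symbols of $\mathcal R$ occur in no head, and the $G_c$ occur in no body. So repairs and their stable models are chosen independently in each module. Hence $\exists x\,G_c(x)$ holds in all stable models of all repairs iff some literal of clause $c$ is true.
\end{proof}

With one priority level or unit weights, the same construction serves the other three preferences of Wan et al.\ (2016).

The remaining difficulty is this. A reduction to a Boolean combination of CSPs only has to produce the right answer, and may produce any profile that carries this answer. We must extract from it a reduction that controls the profile. We do so under the following hypothesis, the almost-everywhere form of $\coNP\not\subseteq\NP/\mathrm{poly}$. We regard every bit string as encoding a formula.
\begin{quote}
(H)\quad For every polynomial $p$ and all large $n$, no nondeterministic circuit of size at most $p(n)$ accepts exactly the unsatisfiable formulas of length $n$.
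\end{quote}

\begin{definition}
For languages or promise problems, write $K\le_r K'$ if for every $\varepsilon>0$ there is a randomised polynomial-time algorithm with polynomial advice that maps each yes-instance of $K$ to a yes-instance of $K'$, and each no-instance to a no-instance, with probability at least $1-\varepsilon$.
\end{definition}

The relation $\le_r$ is transitive. If $K\le_r K'$ and $K'\in\Ppoly$, then $K\in\Ppoly$, by taking a majority vote and fixing the random bits.

\begin{lemma}\label{lem:core}
Assume \textup{(H)}. Let $p$ be a polynomial and $\varepsilon>0$. For all large $n$ there are distributions $\mu^+$ on the satisfiable and $\mu^-$ on the unsatisfiable formulas of length $n$, both samplable in polynomial time with polynomial advice, such that every nondeterministic circuit $N$ of size at most $p(n)$ satisfies
\[\Pr_{\varphi\sim\mu^-}[N\text{ accepts }\varphi]\le\Pr_{\varphi\sim\mu^+}[N\text{ accepts }\varphi]+\varepsilon.\]
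\end{lemma}
\begin{proof}
Consider the following finite zero-sum game. One player picks an unsatisfiable $\varphi^-$ and a satisfiable $\varphi^+$ of length $n$. The other picks $N$ and receives $N(\varphi^-)-N(\varphi^+)$.

Suppose that the value exceeds $\varepsilon/2$. Then some distribution on circuits accepts each unsatisfiable formula with a probability that is more than $\varepsilon/2$ above that of each satisfiable one. By Hoeffding's inequality and a union bound, some list of $O(n/\varepsilon^2)$ circuits approximates all $2^n$ acceptance probabilities to within $\varepsilon/4$. So there is a number $j$ such that a formula is unsatisfiable iff at least $j$ circuits of the list accept it. A nondeterministic circuit of polynomial size checks this, which contradicts (H) for large $n$.

By the minimax theorem, the first player therefore has a mixed strategy that concedes at most $\varepsilon/2$. Take its two marginals. There are only $2^{\mathrm{poly}(n)}$ circuits $N$. So, by the same sampling argument, each marginal can be replaced by the uniform distribution on a list of polynomial length, changing no acceptance probability by more than $\varepsilon/4$. We take the lengths to be powers of two and use the lists as advice.
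\end{proof}

We apply the lemma to NP conditions on the output of a randomised reduction, viewed as conditions on one input formula. Once the random bits, the advice and the other inputs are fixed, such a condition is a nondeterministic circuit. Its size is bounded by a polynomial that depends only on the reduction and the condition. We take this polynomial as $p$ and average over the random choices that were fixed. The finitely many small lengths are handled by a table.

A first consequence is that $\le_r$ does not collapse the Boolean hierarchy.

\begin{lemma}\label{lem:strict}
Under \textup{(H)}, $\Even_k\not\le_r\Odd_k$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Suppose that $g$ is a reduction with error $\varepsilon<1/(2k+1)$. In experiment $j$, where $0\le j\le k$, draw $\varphi_1,\dots,\varphi_j$ from $\mu^-$ and $\varphi_{j+1},\dots,\varphi_k$ from $\mu^+$, independently, and apply $g$. Let $a_j$ be the probability that the output has level at most $j$.

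The input has level $j$, so an output of level exactly $j$ is an error. Thus $a_0\le\varepsilon$. Having level at most $j-1$ is an NP condition, and experiments $j-1$ and $j$ differ only in $\varphi_j$. By Lemma~\ref{lem:core}, $a_j\le(a_{j-1}+\varepsilon)+\varepsilon$. Hence $1=a_k\le(2k+1)\varepsilon$, a contradiction.
\end{proof}

Fix finite structures $A\to B$. Consider triples $(X,\psi,\chi)$ of a structure and two formulas, and let
\begin{align*}
\Low&=\{(X,\psi,\chi):X\to A\text{ and }\psi\text{ is satisfiable}\},\\
\High&=\{(X,\psi,\chi):X\not\to B\text{ and }\chi\text{ is unsatisfiable}\}.
\end{align*}
Let $K_{A,B}$ be the complement of $\Low\cup\High$. Since $\Low\in\NP$ and $\High\in\coNP$, we have $K_{A,B}\in\DP$.

Replace $\psi$ and $\chi$ by graphs over two new binary symbols, and satisfiability by 3-colourability. Each of the four conditions then becomes a CSP, or the complement of one, over the joint schema: in its template, the unused symbols denote full relations. So $K_{A,B}$ is polynomial-time equivalent to a Boolean combination of finite CSPs and, by Proposition~\ref{prop:encode}, to a monadic query.

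\begin{theorem}\label{thm:converse}
Assume \textup{(H)}, and let $A\to B$ be finite structures. Then:
\begin{enumerate}
\item $K_{A,B}\le_r\Sel_1$ iff $\PCSP(A,B)\in\Ppoly$.
\item $\Odd_2\le_r K_{A,B}$ iff $\mathrm{SAT}\le_r\PCSP(A,B)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Suppose that the promise problem is in $\Ppoly$, and run its algorithm on $X$. If it accepts, then $X\to B$, and the triple is in $K_{A,B}$ iff it is outside $\Low$. This is a coNP question. If it rejects, then $X\not\to A$, and the triple is in $K_{A,B}$ iff it is outside $\High$. This is an NP question. So $K_{A,B}\le_r\Sel_1$.

Conversely, let $g$ be a reduction to $\Sel_1$ with error $\varepsilon=1/10$. Its output $(e,\theta)$ is a yes-instance iff $e=0$ and $\theta$ is satisfiable, or $e=1$ and $\theta$ is unsatisfiable. Given $X$ of size $n$, draw $\psi$ and $\chi$ independently from $\mu^-$, and compute $(e,\theta)=g(X,\psi,\chi)$. We show that the bit $e$ solves the promise problem.

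Let $X\to A$. Then a triple with first entry $X$ is in $K_{A,B}$ iff its formula $\psi$ is unsatisfiable. The NP event ``$e=0$ and $\theta$ is satisfiable'' is an error when $\psi$ is satisfiable. By Lemma~\ref{lem:core}, it has probability at most $2\varepsilon$ for $\psi\sim\mu^-$. The event ``$e=0$ and $\theta$ is unsatisfiable'' is an error for $\psi\sim\mu^-$. Hence $\Pr[e=0]\le3\varepsilon$.

Let $X\not\to B$. Then the triple is in $K_{A,B}$ iff $\chi$ is satisfiable. The NP event ``$e=1$ and $\theta$ is satisfiable'' is an error when $\chi$ is satisfiable, so it has probability at most $2\varepsilon$ for $\chi\sim\mu^-$. The event ``$e=1$ and $\theta$ is unsatisfiable'' is an error for $\chi\sim\mu^-$. Hence $\Pr[e=1]\le3\varepsilon$.

So $e$ is correct with probability at least $7/10$. Taking a majority vote and fixing the random bits gives $\PCSP(A,B)\in\Ppoly$.

\smallskip
(2) If $g$ reduces SAT to the promise problem, then $(\varphi_1,\varphi_2)\mapsto(g(\varphi_2),\varphi_1,\bot)$ reduces $\Odd_2$ to $K_{A,B}$.

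Conversely, let $g$ reduce $\Odd_2$ to $K_{A,B}$ with error $\varepsilon$. Given a formula $\varphi$ of length $n$, draw $\alpha\sim\mu^+$ and $\gamma\sim\mu^-$ independently. Rename variables apart, compute
\[(X,\psi,\chi)=g(\varphi\wedge\alpha,\ \varphi\vee\gamma),\]
and output $X$. Both arguments of $g$ are equisatisfiable with $\varphi$, so they form a no-instance of $\Odd_2$. Hence the triple lies in $\Low\cup\High$ with probability at least $1-\varepsilon$. It remains to see that it lies in the correct one of the two sets.

Let $\varphi$ be satisfiable. If $\alpha$ were unsatisfiable, the arguments would form a yes-instance, and the triple would be outside $\High$ with probability at least $1-\varepsilon$. Being outside $\High$ is an NP condition. By Lemma~\ref{lem:core}, it has probability at least $1-2\varepsilon$ for $\alpha\sim\mu^+$. So with probability at least $1-3\varepsilon$ the triple is in $\Low$, and then $X\to A$.

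Let $\varphi$ be unsatisfiable. If $\gamma$ were satisfiable, the arguments would form a yes-instance, and the triple would be in $\Low$ with probability at most $\varepsilon$. Being in $\Low$ is an NP condition. By Lemma~\ref{lem:core}, it has probability at most $2\varepsilon$ for $\gamma\sim\mu^-$. So with probability at least $1-3\varepsilon$ the triple is in $\High$, and then $X\not\to B$.

As $\varepsilon$ was arbitrary, $\mathrm{SAT}\le_r\PCSP(A,B)$.
\end{proof}

The map $X\mapsto(X,\top,\bot)$ reduces $\CSP(B)\setminus\CSP(A)$ to $K_{A,B}$. So under (H), if this difference is $\DP$-hard, then $\PCSP(A,B)$ is NP-hard under $\le_r$. Rothe (2003) derived the $\DP$-hardness of exact four-colourability from the hardness of $\PCSP(K_3,K_4)$. Theorem~\ref{thm:converse} shows that a gap result of this kind is necessary.

We can now state the main theorem. Call a language \emph{classified} if it is in $\Ppoly$, or is equivalent under $\le_r$ to $\Odd_k$, $\Even_k$ or $\Sel_k$ for some $k\ge1$. Under (H), Lemma~\ref{lem:strict} shows that these cases are mutually exclusive.

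\begin{theorem}\label{thm:equiv}
Under \textup{(H)}, the following statements are equivalent.
\begin{enumerate}
\item Every finite promise CSP is in $\Ppoly$ or is NP-hard under $\le_r$.
\item The language of every monadic query is classified.
\item The language of every monadic query with preference $\subseteq$ and without existential variables in its rules is classified.
\item Every Boolean combination of finite CSPs is classified.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1)$\Rightarrow$(2), repeat the proofs of Theorems~\ref{thm:level} and~\ref{thm:class} with $\Ppoly$ in place of \PT, and with $\le_r$ in place of many-one reductions, also in the definitions of hard chains and of the relation $\Rightarrow$ on profiles. Each construction there calls a constant number of the given algorithms. So the advice strings can be concatenated, and the error probabilities add up to an arbitrarily small constant.

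The implication (2)$\Rightarrow$(3) is immediate, and (3)$\Rightarrow$(4) follows from Proposition~\ref{prop:encode}.

For (4)$\Rightarrow$(1), fix $A\to B$. Then $K_{A,B}$ is classified. If it is in $\Ppoly$ or has $k=1$, then $K_{A,B}\le_r\Sel_1$. It is not equivalent to $\Even_2$, by Lemma~\ref{lem:strict} and $K_{A,B}\in\DP$. In all remaining cases, $\Odd_2\le_r K_{A,B}$. Now apply Theorem~\ref{thm:converse}.
\end{proof}

Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{l||l|l}
\textbf{Queries}&\textbf{Result}&\textbf{Assumption}\\\hline
guarded&FO and \PT\ reduce to the classes $I_s$&none\\
guarded&exact level given by the hard chains&each gap in \PT\ or NP-hard\\
choice&FO-rewritability is decidable&none\\
monadic&in \PT, NP-hard or coNP-hard&none\\
monadic&full classification&promise dichotomy\\
monadic&classification iff promise dichotomy&(H); both for $\Ppoly$ and $\le_r$\\\hline
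\end{tabular}
\caption{Individual constant-free queries under rule repair semantics. Every monadic query is a choice query, and every choice query is guarded.}\label{tab}
\end{table}

\section{Related Work and Conclusions}

Wan et al.\ (2016) obtained their upper bound by writing a rule repair query as a Boolean combination of NP conditions. Our classical tests refine that decomposition so that it respects disjoint unions. Bodirsky, Kn\"auer, and Rudolph (2021) used a congruence for disjoint union, like our $\equiv$, to decompose homomorphism-closed classes. Boolean combinations of CSPs occur in the work of ten Cate et al.\ (2024) on query algorithms. Guzm\'an-Pro and Martin (2025) used exponential structures to study CSPs whose inputs are promised to map to a fixed structure, and the same device appears in Theorem~\ref{thm:class}. Banakh, Barsukov, and Nakajima (2026) studied promise versions of MMSNP, the logic that corresponds to our monadic tests. The decision procedure of Theorem~\ref{thm:fo} rests on that of Barsukov, Pinsker, and Rydval (2025); our part is the reduction from non-monotone queries to it.

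Counting alternations along chains is the mind-change technique (K\"obler, Sch\"oning, and Wagner 1987; Beigel 1991), which Kosub and Wagner (2000) developed for labelled lattices. Theorem~\ref{thm:level} adds a polynomial-time elimination step, after which the count matches the lower bound for the individual problem. Theorem~\ref{thm:converse} is in the spirit of the easy/hard argument of Kadin (1988). Chang, Kadin, and Rohatgi (1995) proved separations for randomised reductions that are akin to Lemma~\ref{lem:strict}. Lemma~\ref{lem:core} adapts Nisan's minimax proof of the hard-core lemma (Impagliazzo 1995) to the one-sided indistinguishability considered by Rudich (1997).

We have shown that rule repairs keep two properties of classical query answering: rewritability remains decidable for choice queries, and monadic queries remain either tractable or hard. The exact complexity of the hard monadic queries is governed by promise constraints, and under (H) its non-uniform classification is equivalent to their non-uniform dichotomy. Some restriction on the rules is needed for such results. Unguarded normal rules without existential variables are R-acyclic, and they define every coNP property of nonempty databases by a guess-and-check program that is always consistent. By Ladner (1975), Theorem~\ref{thm:dich} fails for them unless $\PT=\NP$. We leave open whether Theorem~\ref{thm:equiv} holds for uniform deterministic reductions, and whether it extends from monadic queries to all choice queries.

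\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arenas, M.; Bertossi, L.; and Chomicki, J. 1999. Consistent query answers in inconsistent databases. In \emph{Proc.\ PODS}.

Banakh, D.; Barsukov, A.; and Nakajima, T.-V. 2026. Towards infinite PCSP: a dichotomy for monochromatic cliques. arXiv:2605.09815.

B\'ar\'any, V.; ten Cate, B.; and Segoufin, L. 2015. Guarded negation. \emph{Journal of the ACM} 62(3).

Barcel\'o, P.; Berger, G.; Lutz, C.; and Pieris, A. 2018. First-order rewritability of frontier-guarded ontology-mediated queries. In \emph{Proc.\ IJCAI}.

Barsukov, A.; Pinsker, M.; and Rydval, J. 2025. Containment and FO-rewritability for guarded monotone strict NP. arXiv:2310.01254. We cite the extended version of the ICALP 2025 paper, which adds the rewritability result.

Barto, L.; Bul\'in, J.; Krokhin, A.; and Opr\v{s}al, J. 2021. Algebraic approach to promise constraint satisfaction. \emph{Journal of the ACM} 68(4).

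Beigel, R. 1991. Bounded queries to SAT and the Boolean hierarchy. \emph{Theoretical Computer Science} 84(2).

Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Transactions on Database Systems} 39(4).

Bodirsky, M.; Kn\"auer, S.; and Rudolph, S. 2021. Datalog-expressibility for monadic and guarded second-order logic. In \emph{Proc.\ ICALP}.

Brakensiek, J., and Guruswami, V. 2021. Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy. \emph{SIAM Journal on Computing} 50(6).

Bulatov, A. 2017. A dichotomy theorem for nonuniform CSPs. In \emph{Proc.\ FOCS}.

Cai, J.; Gundermann, T.; Hartmanis, J.; Hemachandra, L.; Sewelson, V.; Wagner, K.; and Wechsung, G. 1988. The Boolean hierarchy I: structural properties. \emph{SIAM Journal on Computing} 17(6).

Chang, R.; Kadin, J.; and Rohatgi, P. 1995. On unique satisfiability and the threshold behavior of randomized reductions. \emph{Journal of Computer and System Sciences} 50(3).

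Feder, T., and Vardi, M. 1998. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM Journal on Computing} 28(1).

Feier, C.; Kuusisto, A.; and Lutz, C. 2019. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. \emph{Logical Methods in Computer Science} 15(2).

Gottlob, G.; Hernich, A.; Kupke, C.; and Lukasiewicz, T. 2014. Stable model semantics for guarded existential rules and description logics. In \emph{Proc.\ KR}.

Guzm\'an-Pro, S., and Martin, B. 2025. Restricted CSPs and F-free digraph algorithmics. In \emph{Proc.\ ICALP}.

Impagliazzo, R. 1995. Hard-core distributions for somewhat hard problems. In \emph{Proc.\ FOCS}.

Kadin, J. 1988. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. \emph{SIAM Journal on Computing} 17(6).

K\"obler, J.; Sch\"oning, U.; and Wagner, K. 1987. The difference and truth-table hierarchies for NP. \emph{RAIRO Theoretical Informatics and Applications} 21(4).

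Kosub, S., and Wagner, K. 2000. The Boolean hierarchy of NP-partitions. In \emph{Proc.\ STACS}.

Kun, G. 2013. Constraints, MMSNP and expander relational structures. \emph{Combinatorica} 33(3).

Ladner, R. 1975. On the structure of polynomial time reducibility. \emph{Journal of the ACM} 22(1).

Lembo, D.; Lenzerini, M.; Rosati, R.; Ruzzi, M.; and Savo, D. F. 2010. Inconsistency-tolerant semantics for description logics. In \emph{Proc.\ RR}.

Rossman, B. 2008. Homomorphism preservation theorems. \emph{Journal of the ACM} 55(3).

Rothe, J. 2003. Exact complexity of Exact-Four-Colorability. \emph{Information Processing Letters} 87(1).

Rudich, S. 1997. Super-bits, demi-bits, and NP/qpoly-natural proofs. In \emph{Proc.\ RANDOM}.

Schaefer, T. 1978. The complexity of satisfiability problems. In \emph{Proc.\ STOC}.

ten Cate, B.; Dalmau, V.; Kolaitis, P.; and Wu, W.-L. 2024. When do homomorphism counts help in query algorithms? In \emph{Proc.\ ICDT}.

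Wan, H.; Zhang, H.; Xiao, P.; Huang, H.; and Zhang, Y. 2016. Query answering with inconsistent existential rules under stable model semantics. In \emph{Proc.\ AAAI}. arXiv:1602.05699.

Zhuk, D. 2020. A proof of the CSP dichotomy conjecture. \emph{Journal of the ACM} 67(5).

\endgroup
\end{document}
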